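# Federated Residual Learning without Knowing Who Needs a Local Model

Claude

*Autonomous unpublished manuscript*

## Abstract

In the Federated Residual Learning framework of Wei, Agarwal and Langford, each of $N$ clients corrects a shared model with a local one. Their convergence theorem measures the corrections in the Euclidean norm and needs their size to tune the step. So does the faster guarantee of accelerated mini-batch SGD. We give an accelerated algorithm that is told no distance to the optimum, and whose statistical error depends on a sorted $\ell_1$ norm of the corrections. This improves on the Euclidean rate by a factor of up to $\sqrt N$, ignoring logarithms. The logarithmic price of an unknown distance, which a single learner must pay, multiplies only a term with full linear speedup in $N$. We assume only convexity, smoothness and finite variance. Lower bounds show that the statistical terms are optimal, up to universal constants, for every profile of correction sizes.

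## 1 Introduction

Federated Residual Learning [1] trains a global model together with one local model per client. A client that the global model already serves well needs almost no local correction, while an unusual client needs a large one. Before training, nobody knows which client is of which kind.

The main theorem of [1] concerns $N$ clients that communicate $R$ times and draw order $K$ mini-batches per round. For smooth convex losses it bounds the last iterate of FEDRESSGD, with a leading term proportional to $(NKR)^{-1/3}$. Accelerated mini-batch SGD [2, 3] improves the exponent to $1/2$. This is the best possible statistical rate if one knows only the Euclidean distance to the optimum.

Both methods give every local model the same step size. That step must be large enough for the unusual clients, so it injects noise into all the local models that should have stayed at zero. Tuning each client separately would avoid this, but it requires the size of each client's correction.

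This paper determines what can be achieved without that information. Our contributions are the following.

1. We propose FEDRESPOOL, in which the server chooses all local step sizes from one scalar per client. Its guarantee is accelerated, depends on a sorted $\ell_1$ norm, and needs no bound on gradients, iterates or distances (Theorem 1). Restarting it improves the strongly convex part of the theorem of [1] as well (Corollary 1).
2. We propose FEDRESLOCAL, which attains the same statistical rate after tuning one number, and also benefits from local updates (Theorem 2).
3. We prove matching statistical lower bounds for every profile of correction sizes (Theorem 3).

**Related work.** Hanzely, Zhao and Kolar [4] and Kovalev, Gasnikov and Malinovsky [5] separate the costs of the global and local blocks at accelerated rates, given exact gradients. Stochastic nonconvex guarantees appear in [6, 7]. These bounds treat all local models as one Euclidean block. Labbi, Mangold and Moulines [8] study adaptation to heterogeneity in linear stochastic approximation.

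The closest work on unknown distances is parameter-free optimization. Running one parameter-free learner per coordinate or block is known to give $\ell_1$-type bounds [9, 10]. Those bounds scale with a bound on the gradients instead of the noise level, and every block pays its own logarithm. Accelerated versions [11, 12] lose further logarithms and assume bounded or light-tailed noise. Heavy tails are treated without acceleration in [13]. Carmon and Hinder [14] show that a single learner must pay a square-root logarithm in expected error, and Theorem 3(b) adapts their two-point idea.

Many of our tools are borrowed.

- The iteration is accelerated dual averaging [15], with block sampling as in [4, 16].
- Exponential potentials come from [17], and their connection with martingale inequalities from [18].
- The weights on subsets come from model selection [19], and the sorted norm from SLOPE [20].
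- The gradient estimator combines a majority-ball center [21], norm truncation [22], a level selection in the spirit of Lepski [23], and Pinelis's cosh argument [24].
- Restarts, and sparsification between them, follow [25, 26].

To our knowledge the resulting rates are new. The main step is to place one potential, coupling all clients, inside an accelerated method so that it pays only for noise.

## 2 Problem Setting and Comparison

Write $x=(x_0,x_1,\dots,x_N)=(w,\theta_1,\dots,\theta_N)$. The objective of [1] is

$$F(x)=\frac1N\sum_{i=1}^N L_i(w,\theta_i),\qquad L_i=\mathbb E_{\ell\sim\mathcal P_i}[\ell].$$

We assume that $F$ attains its minimum $F^*$, and we place the initial point at the origin. In one round, each client computes at most $K$ gradients of fresh independent losses, sends a message to the server, and receives a reply. Put $n=KR$, and let $\Delta=\mathbb E F(\text{output})-F^*$ after $R$ rounds.

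Fix a reference point $u$, usually a minimizer. Let $D_i=\|u_i\|$, and let $D_{(1)}\ge\dots\ge D_{(N)}$ be the local distances $D_1,\dots,D_N$ in sorted order. Define

$$D^2=\sum_{i=0}^N D_i^2,\qquad H=D_0^2+\frac1N\sum_{i=1}^N D_i^2,$$

$$V=\sigma\sqrt{\frac{H}{Nn}},\qquad S=\frac{\sigma}{N\sqrt n}\sum_{j=1}^N D_{(j)}\sqrt{\log\frac{eN}{j}}.$$

Here $\sigma^2$ is the gradient variance, and $\gamma$ below is the smoothness constant.

Theorem 1 of [1] states the rate

$$\Big(\frac{\bar D^4\gamma\sigma^2}{Nn}\Big)^{1/3}+\sqrt{\frac{\bar D^2\gamma G}{NR}}+\frac{\gamma\bar D^2}{R},\tag{1}$$

where $G$ bounds the gradients and $\bar D\ge D$ bounds the distance of every iterate from the minimizer. Accelerated mini-batch SGD, with one tuned step for $w$ and one for the local models, gives

$$\frac{\gamma H}{R^2}+\frac{\sigma D}{\sqrt{Nn}}.\tag{2}$$

For any chosen $\varepsilon>0$, and $K$ at least logarithmic, our rate is

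$$\frac{\gamma H}{R^2}+S+V\sqrt{\log(e+V/\varepsilon)}+\varepsilon.\tag{3}$$

Both $S$ and $V$ are $O(\sigma D/\sqrt{Nn})$. Hence (3) recovers (2) when $\varepsilon=\sigma D/\sqrt{Nn}$.

The default choice $\varepsilon=\sigma^2/(\gamma Nn)$ uses no distance. Put $X=\gamma D\sqrt{Nn}/\sigma$. With this choice, the last three terms of (3) are $O(\varepsilon+\varepsilon X\sqrt{\log(e+X)})$, whereas the first term of (1) is at least $\varepsilon X^{4/3}$. If $X<1$, the initial point already has error at most $\varepsilon$.

**Example 1.** Let $D_0=1$. Suppose that $k\ge1$ unidentified clients have $D_i=1$ and the others have $D_i=0$. Write $\Lambda=\log(e+V/\varepsilon)$. The noise term of (2) has order $\sigma\sqrt{k/(Nn)}$, while the two middle terms of (3) have order

$$\frac{\sigma}{\sqrt{Nn}}\Big(k\sqrt{\frac{\log(eN/k)}{N}}+\sqrt\Lambda\Big).$$

So (2) keeps the linear speedup only for bounded $k$, and (3) keeps it, up to logarithms, for all $k\le\sqrt N$. For $k=N\ge\Lambda$ the two terms are $O(\sigma/\sqrt n)$, and not knowing the distances costs only a constant factor. Appendix B has the calculation.

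**Notations and assumptions.** The symbols $\lesssim$ and $\gtrsim$ hide universal constants. Superscripts $w$ and $\theta$ select components of a client's gradient. Let

$$\phi_\varepsilon(v)=v\sqrt{\log(e+v/\varepsilon)}.$$

We keep two of the three assumptions of [1] and drop the gradient bound. The algorithms know $\gamma,\sigma>0$.

**Assumption 1.** Each $L_i$ is convex, and $\|\nabla L_i(w,\theta)-\nabla L_i(w',\theta')\|\le\gamma(\|w-w'\|+\|\theta-\theta'\|)$.

**Assumption 2.** At every point, a sampled gradient of client $i$ has mean $\nabla L_i$ and satisfies $\mathbb E\|\nabla\ell-\nabla L_i\|^2\le\sigma^2$.

Assumption 1 implies

$$F(x+v)\le F(x)+\langle\nabla F(x),v\rangle+\gamma\Big(\|v_0\|^2+\frac1N\sum_{i=1}^N\|v_i\|^2\Big).\tag{4}$$

## 3 Algorithms

Both algorithms follow one template. Each block accumulates a weighted sum $s_i$ of negative gradients. A potential function decides which part $q_i$ of this sum could be noise, and the model moves only by the remainder. The potential grows like the exponential of a square, so the gradient estimates must be robust. We use two subroutines.

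*Center.* Given $b$ vectors, return one around which the smallest ball containing more than $b/2$ of them has the least radius.

*Clip.* Let $[U]_r=U/\max\{1,r\|U\|\}$. Given finitely many vectors $U_l$ and $\rho\ge1$, let $\hat r$ be the first $r\in\{\rho,2\rho,4\rho,\dots\}$ with $\sum_l\|[U_l]_r\|^2\le1$. Set $\mathrm{Clip}(\{U_l\};\rho)=\sum_l[U_l]_{\hat r}$.

Fix $\varepsilon>0$, and put

$$b=\Big\lceil\log_2\Big(4+\frac{Nn^3\sigma^2}{\gamma\varepsilon}\Big)\Big\rceil,\qquad m_0=\max\{K,b\},\qquad T_0=\Big\lfloor\frac{n}{8m_0}\Big\rfloor.$$

For the default $\varepsilon$ we have $b=O(\log(2NKR))$. We assume $R\ge8$ and $n\ge8b$, so that $T_0\ge1$.

An instance of the template chooses a local batch size $m$, a probability $p$ of updating the global block, and weights $\pi(I)\ge0$ on the nonempty sets $I\subseteq\{1,\dots,N\}$. Put $T=\lfloor n/(8m)\rfloor$, $A_t=t(t+1)/2$ and $A=A_T$. For $i\ge1$, set

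$$c_0=\frac{16\gamma}{p^2},\qquad c_i=\frac{16\gamma}{N},\qquad \nu_0=\frac{10^5\sigma T}{p}\sqrt{\frac{T_0}{Nm_0}},\qquad \nu_i=\frac{10^5\sigma T}{N}\sqrt{\frac Tm}.$$

We have not optimized the numerical constants. With $h_i(q;\alpha)=\exp\big(\alpha(1+\|q_i\|^2/\nu_i^2)\big)$, define

$$\Phi^{g}(q;\alpha)=\varepsilon A\,h_0(q;\alpha),\qquad \Phi^{l}(q;\alpha)=\varepsilon A\sum_I\pi(I)\prod_{i\in I}h_i(q;\alpha).$$

Both functions are convex in $q$ and increasing in $\alpha$. If $n_t$ is the number of global updates in iterations $1,\dots,t$, the potential at time $t$ is

$$\Phi_t(q)=\Phi^g\Big(q;\frac{2-n_t/T_0}{200}\Big)+\Phi^l\Big(q;\frac{2-t/T}{200}\Big).$$

**Algorithm 1 (template)**

Set $x^0=z^0=s^0=q^0=0$. Draw independent Bernoulli($p$) variables $\chi_1,\dots,\chi_T$, conditioned on $\sum_t\chi_t\le T_0$. Let $P_t$ multiply block $0$ by $\chi_t/p$ and leave the other blocks unchanged.

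For $t=1,\dots,T$:

- Set $y^t=(A_{t-1}x^{t-1}+tz^{t-1})/A_t$ and $\rho_i=(1+\|q_i^{t-1}\|^2/\nu_i^2)^{1/2}$ for $0\le i\le N$. In this iteration, client $i$ samples all gradients at $(y_0^t,y_i^t)$.
- *Step 1: local sums.* Client $i$ computes the Center $\mu_i$ of $b$ gradients. It draws $m$ more gradients $Y_{il}$ and sets
$$s_i^t=s_i^{t-1}-\frac tN\mu_i^\theta-\frac{\nu_i}2\,\mathrm{Clip}\Big(\Big\{\frac{2t(Y_{il}^\theta-\mu_i^\theta)}{\nu_iNm}\Big\}_l;\rho_i\Big).$$
- *Step 2: global sum.* If $\chi_t=0$, set $s_0^t=s_0^{t-1}$. Otherwise each client draws $m_0$ further gradients $Y_{il}$, and
$$s_0^t=s_0^{t-1}-\frac t{pN}\sum_i\mu_i^w-\frac{\nu_0}2\,\mathrm{Clip}\Big(\Big\{\frac{2t(Y_{il}^w-\mu_i^w)}{p\nu_0Nm_0}\Big\}_{i,l};\rho_0\Big).$$
- *Step 3: shrink and move.* Set
$$q^t=\arg\min_q\Big\{\Phi_t(q)+\sum_{i=0}^N\frac{\|s_i^t-q_i\|^2}{2c_i}\Big\},\qquad z_i^t=\frac{s_i^t-q_i^t}{c_i},\qquad x^t=y^t+\frac t{A_t}P_t(z^t-z^{t-1}).$$

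Output the last iterate $x^T$.

The potential depends only on the block norms and increases with them. Therefore $z_i^t=\eta_i^ts_i^t$ for step sizes $\eta_i^t\in[0,1/c_i]$ that are determined by the numbers $\|s_j^t\|$. Local models never leave the clients.

### 3.1 FEDRESPOOL

FEDRESPOOL is the template with

$$m=m_0,\qquad p=1,\qquad \pi(I)=\Big(\frac{|I|}{e^3N}\Big)^{|I|}.$$

The server finds the step sizes by solving a convex problem in the block norms. The sum over $I$ is a combination of elementary symmetric polynomials, so it can be evaluated in $O(N^2)$ operations. The products in this sum let weak evidence from many clients raise all their step sizes together.

**Theorem 1.** *Under Assumptions 1 and 2, let $\varepsilon>0$, $R\ge8$ and $KR\ge8b$. FEDRESPOOL uses at most $R$ rounds and guarantees, for every $u$,*

$$\Delta\lesssim F(u)-F^*+\gamma H\Big(\frac1R+\frac b{KR}\Big)^2+S+\phi_\varepsilon(V)+\varepsilon.$$

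Taking a minimizer $u$ and $K\ge b$ gives (3).

For the strongly convex case it is enough to assume that, for a minimizer $x^*$ and all $x$,

$$F(x)-F^*\ge\tfrac12\|x-x^*\|_\beta^2,\qquad\text{where }\ \|v\|_\beta^2=\beta_w\|v_0\|^2+\frac{\beta_\theta}N\sum_{i=1}^N\|v_i\|^2.\tag{5}$$

**Corollary 1.** *Assume also (5), that $F(0)-F^*\le\Delta_0$, and that at most $k$ local blocks of $x^*$ are nonzero, where $1\le k\le N$. For $0<\delta\le\Delta_0/2$, put*

$$\Gamma=\frac{\sigma^2}N\Big(\frac1{\beta_w}+\frac{k\log(eN/k)}{\beta_\theta}\Big),\quad \kappa=\max\Big\{1,\frac\gamma{\beta_w},\frac\gamma{\beta_\theta}\Big\},\quad \bar b=\log\Big(2NK\kappa\Big(1+\frac{\sigma^2}{\gamma\delta}\Big)\Big).$$

*Given these constants, but not the identities of the $k$ clients, a restarted FEDRESPOOL reaches $\Delta\le\delta$ within*

$$O\Big(\sqrt\kappa\,\Big(1+\frac{\bar b}K\Big)\log\frac{\Delta_0}\delta+\frac\Gamma{K\delta}\Big)\ \text{ rounds}.$$

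The $\beta$-strong convexity used in [1] gives (5) with $\beta_w=\beta$ and $\beta_\theta=N\beta$. With $k=N$, the statistical rate $\Gamma/(KR)$ is $O(\sigma^2/(\beta NKR))$. As with restarted accelerated SGD [25], this removes the factor $\gamma/\beta$ and the logarithms from the rate in [1]. For $k<N$, the local part improves by the further factor $(k/N)\log(eN/k)$.

### 3.2 FEDRESLOCAL

FEDRESLOCAL is the template with

$$m=b,\qquad p=\frac{T_0}{2T},\qquad \pi(\{i\})=\frac1N,\qquad \pi(I)=0\ \text{ for }|I|>1.$$

Its potential is separable, so clients can take many steps between communications. Put $V_0=\sigma D_0/\sqrt{Nn}$, and $V_i=\sigma D_i/\sqrt n$ for $i\ge1$.

**Theorem 2.** *Under the conditions of Theorem 1, FEDRESLOCAL uses at most $R$ rounds and guarantees, for every $u$,*

$$\Delta\lesssim F(u)-F^*+\gamma D_0^2\Big(\frac1R+\frac b{KR}\Big)^2+\frac{\gamma b^2}{(KR)^2}\cdot\frac1N\sum_{i=1}^ND_i^2+\phi_\varepsilon(V_0)+\frac1N\sum_{i=1}^N\phi_\varepsilon(V_i)+\varepsilon.$$

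*If $\varepsilon\gtrsim V_0+S$, the last three terms are $O(\varepsilon)$.*

### 3.3 Optimality

A *profile* is a list $d$ consisting of $d_0\ge0$ and $d_1\ge\dots\ge d_N\ge0$. Let $\mathcal C(d)$ be the class of instances that satisfy Assumptions 1 and 2 and have a minimizer with $D_0\le d_0$ and $D_{(j)}\le d_j$ for all $j$. Define

$$\mathcal M(d)=\min\Big\{\gamma d_0^2,\frac{\sigma d_0}{\sqrt{Nn}}\Big\}+\frac1N\sum_{j=1}^N\min\Big\{\gamma d_j^2,\ \sigma d_j\sqrt{\frac{\log(eN/j)}n}\Big\}.$$

**Theorem 3.** *Consider any method, possibly randomized and centralized, that observes $n$ sampled losses from each client.*

*(a) For every profile $d$, even one known to the method, some instance in $\mathcal C(d)$ has $\Delta\gtrsim\mathcal M(d)$.*

*(b) Suppose that $\Delta\le\varepsilon$ on every instance minimized at the origin. Compute $H$ and $V$ from a profile $d$, and suppose that $\Lambda=\log(V/\varepsilon)\ge16$ and $V\sqrt\Lambda\le\gamma H$. Then some instance in $\mathcal C(d)$ has $\Delta\ge V\sqrt\Lambda/32$.*

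*(c) If $\beta_w,\beta_\theta\le\gamma$, some instance satisfying (5), with at most $k$ nonzero local blocks in $x^*$, has $\Delta\gtrsim\Gamma/n$.*

**Corollary 2.** *Take $\varepsilon=\mathcal M(d)>0$, with $R\ge8$ and $n\ge8b$. On every instance in $\mathcal C(d)$, FEDRESLOCAL has*

$$\Delta\lesssim\mathcal M(d)+\gamma d_0^2\Big(\frac1R+\frac bn\Big)^2+\frac{\gamma b^2}{n^2}\cdot\frac1N\sum_{j=1}^Nd_j^2.$$

**Remark.** Part (a) and Corollary 2 identify the optimal statistical error for every profile. Part (b) shows that the remaining logarithm in Theorem 1 is necessary, and part (c) matches the statistical term of Corollary 1. The term $\gamma D_0^2/R^2$ is known to be necessary for distributed zero-respecting methods with $N\ge2$ and unrestricted heterogeneity [3].

Two questions remain open. We do not know whether the logarithmic factor $b$ in the optimization terms is needed. We also do not obtain the pooled adaptivity of Theorem 1 and the local-update gain of Theorem 2 in a single algorithm.

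## A Auxiliary Lemmas

**Lemma 1.** *Let $\mu$ be the Center of $b\ge2$ independent vectors with mean $g$ and variance at most $\sigma^2$. Let $\mathcal E$ be the event that at least $b/2$ of them are farther than $4\sigma$ from $g$. Then $\|\mu-g\|\le12\sigma$ outside $\mathcal E$, and*

$$\mathbb P(\mathcal E)\le2^{-b},\qquad \mathbb E\big[\|\mu-g\|^2\mathbf 1_{\mathcal E}\big]\le8b\,2^{-b}\sigma^2.$$

*Proof.* Call a vector close if it is within $4\sigma$ of $g$, and far otherwise. Outside $\mathcal E$, the ball of radius $8\sigma$ around any close vector contains a majority. The ball selected around $\mu$ thus has radius at most $8\sigma$, and it contains a close vector. This gives the first claim.

Each vector is far with probability at most $1/16$, so $\mathbb P(\mathcal E)\le2^b16^{-b/2}=2^{-b}$.

Finally, $\|\mu-g\|^2$ is at most the sum of the $b$ squared errors. For each fixed vector, $\mathcal E$ requires at least $b/2-1$ of the others to be far. That event is independent of the fixed vector and has probability at most $2^{b-1}16^{1-b/2}=8\cdot2^{-b}$. □

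**Lemma 2.** *Let $U_l$ be finitely many independent vectors with $\sum_l\mathbb E\|U_l\|^2\le\tau\le1/10$. For $\rho\ge1$, put $\hat W=\mathrm{Clip}(\{U_l\};\rho)-\sum_l\mathbb EU_l$. For all $\|q\|\le\rho$ and $0<\alpha\le1/100$,*

$$\mathbb E\exp\big(2\alpha\langle q,\hat W\rangle+\alpha\|\hat W\|^2\big)\le e^{160\tau\rho^2}.$$

*Moreover, $\|\mathbb E\hat W\|\le8000\,\tau\rho$.*

*Proof.* For a fixed level $r\ge1$, let $W_r=\sum_l([U_l]_r-\mathbb EU_l)$ and $Q_r=\sum_l\|[U_l]_r\|^2$. Since

$$\|U-[U]_r\|\le r\|U\|^2,\tag{6}$$

we have $\|\mathbb EW_r\|\le r\tau$.

The function $f(v)=\cosh\|v\|$ satisfies $\|\nabla^2f(v)\|\le f(v)$ and $f(v+d)\le e^{\|d\|}f(v)$. By Taylor's theorem, a centered random vector $d$ with $\|d\|\le2$ therefore satisfies $\mathbb Ef(v+d)\le f(v)(1+4\mathbb E\|d\|^2)$. Apply this successively to the vectors $r([U_l]_r-\mathbb E[U_l]_r)$, and then add the mean $r\,\mathbb EW_r$. This gives

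$$\mathbb E\cosh(r\|W_r\|)\le e^{5\tau r^2}.\tag{7}$$

Also, $r^2Q_r$ is a sum of independent variables in $[0,1]$ with total mean at most $\tau r^2$. Hence $\mathbb Ee^{r^2Q_r}\le e^{2\tau r^2}$.

Say that level $r$ *fails* if $Q_r>1$ or $\|W_r\|>r$. Markov's inequality, applied to $e^{r^2Q_r}-1$ and to $\cosh(r\|W_r\|)-1$, gives

$$\mathbb P(r\text{ fails})\le\frac{2(e^{5\tau r^2}-1)}{\cosh(r^2)-1}\le120\,\tau e^{-r^2/2}.$$

The last step uses $\cosh(r^2)-1\ge e^{r^2}/6$ and, by convexity, $e^{5\tau r^2}-1\le10\tau e^{r^2/2}$. In particular, almost surely only finitely many of the levels $\rho,2\rho,\dots$ fail.

Write $Y=2\alpha\langle q,\hat W\rangle+\alpha\|\hat W\|^2$. Suppose first that $r$ is the largest failing level. Then $\hat r\le2r$. Applying (6) at level $2r$ to the vectors $[U_l]_{\hat r}$ gives $\|\hat W-W_{2r}\|\le2rQ_{\hat r}\le2r$. Thus $\|\hat W\|\le4r$ and $Y\le24\alpha r^2\le r^2/4$. These events contribute at most

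$$120\,\tau\sum_{j\ge0}e^{-4^j/4}\le140\,\tau$$

to $\mathbb Ee^Y$.

Suppose next that no level fails. Then $\hat W=W_\rho$ and $\|W_\rho\|\le\rho$. With $X=\rho\|W_\rho\|$, we have $|Y|\le X$ and $\alpha\|W_\rho\|^2\le\cosh X-1$. Hence

$$e^Y\le1+Y+2(\cosh Y-1)\le1+2\alpha\langle q,W_\rho\rangle+3(\cosh X-1).$$

The last expression is nonnegative on the whole probability space, because it is at least $1-X+3X^2/2$. Taking its expectation, using (7), and adding the failing events gives

$$\mathbb Ee^Y\le1+\tau\rho^2+3(e^{5\tau\rho^2}-1)+140\tau\le e^{15\tau\rho^2}+141\tau\rho^2\le e^{160\tau\rho^2}.$$

For the bias, take $\alpha=1/100$ and let $q$ have norm $\rho$ and the direction of $\mathbb E\hat W$. Jensen's inequality gives $\rho\|\mathbb E\hat W\|/50\le160\tau\rho^2$. □

**Lemma 3.** *Let $\eta>0$.*

*(a) For $d,y\ge0$, we have $dy-\eta(e^{y^2/200}-1)\lesssim\phi_\eta(d)$.*

*(b) For $d_1\ge\dots\ge d_N\ge0$, $y\in[0,\infty)^N$, and the weights $\pi$ of FEDRESPOOL,*

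$$\sum_jd_jy_j-\eta\sum_I\pi(I)\exp\Big(\sum_{i\in I}\frac{y_i^2}{200}\Big)\lesssim\sum_jd_j\sqrt{\log\frac{eN}j}+\phi_\eta(\|d\|).$$

*Proof.* (a) Put $y=\sqrt{200}\,v$ and $a=\sqrt{200}\,d/\eta$. If $v^2\ge2\log(e+a)$, then $e^{v^2}-1\ge v^2e^{v^2/2}\ge av$, so the expression is nonpositive. Otherwise $dy\lesssim\phi_\eta(d)$.

(b) The second sum is symmetric in $y$, so by rearrangement we may assume that $y$ is nonincreasing. Put $\omega_j^2=200\log(e^3N/j)$ and $v_j=(y_j-\omega_j)_+$.

If $v\ne0$, let $k$ be the last index with $v_k>0$. For $j\le k$, both $y_j$ and $\omega_j$ are at least $\omega_k$, so $v_j^2\le y_j^2-\omega_k^2$. Since $\pi(\{1,\dots,k\})=e^{-k\omega_k^2/200}$, the term $I=\{1,\dots,k\}$ is at least $e^{\|v\|^2/200}$.

In all cases, therefore, the sum over $I$ is at least $e^{\|v\|^2/200}-1$. Now use $\sum_jd_jy_j\le\sum_jd_j\omega_j+\|d\|\|v\|$ and part (a). □

## B Detailed Calculation for Example 1

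From $k!\ge(k/e)^k$ we get

$$\sum_{j=1}^k\log\frac{eN}j\le2k\log\frac{eN}k\qquad(1\le k\le N).\tag{8}$$

If at most $k$ local distances are nonzero, Cauchy–Schwarz then gives

$$S\le\frac\sigma{N\sqrt n}\Big(2k\log\frac{eN}k\Big)^{1/2}\Big(\sum_{i=1}^ND_i^2\Big)^{1/2}.\tag{9}$$

With $k=N$, this is the bound $S\le\sqrt2\,\sigma D/\sqrt{Nn}$ used in Section 2. The bound on $V$ there follows from $H\le D^2$.

In Example 1, (9) gives $S\le\sigma k\sqrt{2\log(eN/k)}/(N\sqrt n)$. Bounding each summand of $S$ from below gives the same expression without the factor $2$. Finally, $1\le H\le2$, so $V$ has order $\sigma/\sqrt{Nn}$.

## C Analysis for FEDRESPOOL

Lemmas 4–7 cover both instances of the template. In both, $b\le m\le m_0$, $Tm\ge n/16$, $T_0m_0\ge n/16$ and $pT\ge T_0/2$. Consequently,

$$\frac{\nu_0}A\lesssim\frac\sigma{\sqrt{Nn}},\qquad \frac{\nu_i}A\lesssim\frac\sigma{N\sqrt n}\quad(i\ge1),\qquad \Phi_0(0)\le3\varepsilon A.\tag{10}$$

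For FEDRESPOOL, the last bound uses $\binom Nk\le(eN/k)^k$.

**Lemma 4.** *Both algorithms can be run in $R$ rounds.*

*Proof.* A global update takes two exchanges. In the first, clients send the norms of their arguments of Clip, and the server returns $\hat r$. In the second, each client sends its share of the increment of $s_0$, and the server returns $z_0^t$.

In FEDRESPOOL every iteration has a global update, and its second exchange also carries $\|s_i^t\|$ and $\eta_i^t$. In FEDRESLOCAL, Step 3 separates over the blocks, and $z_0^t$ changes only at global updates. All other iterations are therefore local.

Each client draws at most $T(b+m)+T_0m_0\le3n/8$ gradients. Split its work at the global updates, and round each piece up to whole rounds. The total is at most $3R/8+2T_0+1\le R$ rounds. □

**An unconditioned process.** For the analysis, let the $\chi_t$ be independent, with no conditioning. Any global update after the $T_0$-th subtracts the exact vector $(t/p)\nabla_wF(y^t)$, and $n_t$ is capped at $T_0$.

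The algorithm is this process conditioned on $\sum_t\chi_t\le T_0$. That event is certain for FEDRESPOOL. For FEDRESLOCAL it has probability at least $1/2$, by Markov's inequality. Since $F-F^*\ge0$, conditioning at most doubles the expected error.

We work with the unconditioned process from now on. Its iterates are square-integrable, by induction from Assumptions 1 and 2. We use the following notation.

- $\mathbb E_t$ conditions on $\chi_t$ and on all earlier iterations, and $g^t=\nabla F(y^t)$.
- $\delta_t=(n_t-n_{t-1})/T_0$, so that $\sum_t\delta_t\le1$.
- $\|v\|_c^2=\sum_{i=0}^Nc_i\|v_i\|^2$, with dual norm $\|v\|_*^2=\sum_{i=0}^N\|v_i\|^2/c_i$.
- $\underline\Phi^g$ and $\underline\Phi^l$ denote $\Phi^g$ and $\Phi^l$ at $\alpha=1/200$.

**Lemma 5.** *There is a decomposition $s^{t-1}-s^t=tP_tg^t+\xi^t+\zeta^t$ such that, with $q=q^{t-1}$,*

$$\mathbb E_t\Phi_t(q-2\xi^t)\le\Phi_{t-1}(q)-\frac1{800}\Big(\delta_t\underline\Phi^g(q)+\frac1T\underline\Phi^l(q)\Big),\tag{11}$$

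$$\|\mathbb E_t\xi_0^t\|\le\frac{\delta_t(\nu_0+\|q_0\|)}{1600},\qquad \|\mathbb E_t\xi_i^t\|\le\frac{\nu_i+\|q_i\|}{1600\,T}\quad(i\ge1),\tag{12}$$

$$\mathbb E\|\zeta^t\|_*^2\lesssim T^2Nb\,2^{-b}\sigma^2/\gamma.\tag{13}$$

*Proof.* Let $\mathcal E_i$ be the event of Lemma 1 for client $i$. Define an *ideal increment* by running Steps 1 and 2 on the same samples, but replacing $\mu_i$ by the true gradient $\nabla L_i$ on $\mathcal E_i$. Let $\xi^t$ be the ideal increment minus $tP_tg^t$. Let $\zeta^t$ be the actual increment minus the ideal one. If $\delta_t=0$, then $\xi_0^t=\zeta_0^t=0$.

Condition also on the samples used for the centers. Each ideal center is within $12\sigma$ of $\nabla L_i$. The deviations of the $Y_{il}$ from the ideal centers are thus independent, with second moments at most $145\sigma^2$. For a local block, the second moments of the arguments of Clip sum to at most

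$$\frac{580\,T^2\sigma^2}{\nu_i^2N^2m}\le\tau:=\frac{10^{-7}}T.$$

Moreover, $2\xi_i^t/\nu_i$ is the vector $\hat W$ of Lemma 2. Put $\alpha_t=(2-t/T)/200$. Applying that lemma with the vector $-q_i/\nu_i$, and using $\rho_i\ge1$, gives

$$\mathbb E\,h_i(q-2\xi^t;\alpha_t)\le e^{(\alpha_t+160\tau)\rho_i^2}\le e^{-1/(400T)}h_i(q;\alpha_{t-1})\le\Big(1-\frac1{800T}\Big)h_i(q;\alpha_{t-1}).$$

The lemma also gives $\|\mathbb E\xi_i^t\|\le4000\tau\rho_i\nu_i\le(\nu_i+\|q_i\|)/(1600T)$.

The vectors $\xi_1^t,\dots,\xi_N^t$ are conditionally independent. We may therefore multiply the bounds on $h_i$ over any nonempty $I$ and sum with the weights $\pi(I)$.

For the global block with $\delta_t>0$, the second moments sum to at most

$$\frac{580\,T^2\sigma^2}{p^2\nu_0^2Nm_0}\le\frac{10^{-7}}{T_0}.$$

The same argument then applies with $T_0$ in place of $T$. The global block enters $\Phi_t$ additively, so it need not be independent of the local blocks. Averaging over the centers proves (11) and (12).

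It remains to bound $\zeta^t$, which vanishes outside $\mathcal E=\bigcup_i\mathcal E_i$. An actual or ideal local increment is $t/N$ times an average of points, each lying on the segment between a center and a sample. A sampled global increment is $t/p$ times such an average. Each of these points is within

$$J_{il}=\|\mu_i-\nabla L_i\|+\|Y_{il}-\nabla L_i\|$$

of the corresponding component of $\nabla L_i$.

Lemma 1, the bound $\mathbb P(\mathcal E)\le N2^{-b}$, and the independence of $Y_{il}$ from the centers give $\mathbb E_t[J_{il}^2\mathbf 1_{\mathcal E}]\lesssim Nb2^{-b}\sigma^2$. Jensen's inequality now yields

$$\mathbb E\|\zeta_0^t\|^2\lesssim(T/p)^2Nb2^{-b}\sigma^2,\qquad \mathbb E\|\zeta_i^t\|^2\lesssim(T/N)^2Nb2^{-b}\sigma^2.$$

Dividing by $c_i$ and summing proves (13). □

Define $B=B^g+B^l$, where

$$B^g=\sup_q\Big(D_0(\nu_0+\|q_0\|)-\underline\Phi^g(q)\Big)_+,\qquad B^l=\sup_q\Big(\sum_{i=1}^ND_i(\nu_i+\|q_i\|)-\underline\Phi^l(q)\Big)_+.$$

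The next lemma shows that the potential pays only for the noise, whatever the size of the true gradients.

**Lemma 6.** *Put $f^t=tP_tg^t+\zeta^t$ and $Q=\sum_{t=1}^T\|z^t-z^{t-1}\|_c^2$. Then*

$$\mathbb E\sum_{t=1}^T\langle f^t,z^t-u\rangle+\tfrac14\mathbb EQ\le\Phi_0(0)+2B+\tfrac12\|u\|_c^2.$$

*Proof.* Let $\psi_t=\Phi_t^*+\frac12\|\cdot\|_c^2$, where $\Phi_t^*$ is the convex conjugate. By Fenchel duality,

$$\Psi_t(s):=\min_q\Big\{\Phi_t(q)+\tfrac12\|s-q\|_*^2\Big\}=\max_z\big\{\langle s,z\rangle-\psi_t(z)\big\}.$$

At $s=s^t$ the optimizers are $q^t$ and $z^t$, including for $t=0$. Since $s^t=s^{t-1}-f^t-\xi^t$,

$$\Psi_t(s^t)+\langle f^t,z^t\rangle=\tfrac12\big[\langle s^{t-1},z^t\rangle-\psi_t(z^t)\big]+\tfrac12\big[\langle s^{t-1}-2\xi^t,z^t\rangle-\psi_t(z^t)\big].$$

We have $\psi_t\ge\psi_{t-1}$, because $\Phi_t\le\Phi_{t-1}$. By strong convexity of $\psi_{t-1}$, the first bracket is at most

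$$\Psi_{t-1}(s^{t-1})-\tfrac12\|z^t-z^{t-1}\|_c^2.$$

The second bracket is at most

$$\Psi_t(s^{t-1}-2\xi^t)\le\Phi_t(q^{t-1}-2\xi^t)+\tfrac12\|s^{t-1}-q^{t-1}\|_*^2.$$

Write $\Theta_t=\delta_t\underline\Phi^g(q^{t-1})+\underline\Phi^l(q^{t-1})/T$. Then (11) gives

$$\mathbb E_t\Big[\Psi_t(s^t)+\langle f^t,z^t\rangle+\tfrac14\|z^t-z^{t-1}\|_c^2\Big]\le\Psi_{t-1}(s^{t-1})-\frac{\Theta_t}{1600}.$$

By (12) and the definition of $B$,

$$\mathbb E_t\langle\xi^t,u\rangle\le\frac{\Theta_t+\delta_tB^g+B^l/T}{1600}.$$

Add the last two inequalities and sum over $t$:

$$\mathbb E\Big[\Psi_T(s^T)+\sum_t\langle f^t,z^t\rangle+\sum_t\langle\xi^t,u\rangle+\tfrac14Q\Big]\le\Phi_0(0)+B.$$

Finally, $\Phi_T\ge\underline\Phi^g+\underline\Phi^l$ implies $\Phi_T^*(u)\le B$. Therefore

$$\Psi_T(s^T)\ge\langle s^T,u\rangle-\psi_T(u)\ge-\sum_t\langle f^t+\xi^t,u\rangle-B-\tfrac12\|u\|_c^2.$$

Substituting this bound proves the lemma. □

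**Lemma 7.** *Both algorithms satisfy*

$$\Delta\lesssim F(u)-F^*+\frac{\gamma D_0^2}{T_0^2}+\frac\gamma{NT^2}\sum_{i=1}^ND_i^2+\frac BA+\varepsilon.$$

*Proof.* By (4), the bound $t^2/A_t\le2$, and the choice of the $c_i$,

$$A_tF(x^t)\le A_tF(y^t)+t\langle P_tg^t,z^t-z^{t-1}\rangle+\tfrac18\|z^t-z^{t-1}\|_c^2.$$

Convexity and the definition of $y^t$ give

$$A_tF(y^t)\le A_{t-1}F(x^{t-1})+tF(u)+t\langle g^t,z^{t-1}-u\rangle.$$

The map $P_t$ is independent of $(g^t,z^{t-1})$, and its mean is the identity. We may thus replace $g^t$ by $P_tg^t$ in the last term after taking expectations. Summing over $t$,

$$A\,\mathbb E[F(x^T)-F(u)]\le\mathbb E\sum_t\langle f^t-\zeta^t,z^t-u\rangle+\tfrac18\mathbb EQ.$$

Put $Z=\sum_t\|\zeta^t\|_*$. Since $z^0=0$, we have $\|z^t\|_c\le\sqrt{TQ}$. Hence

$$-\sum_t\langle\zeta^t,z^t-u\rangle\le Z\big(\sqrt{TQ}+\|u\|_c\big)\le\tfrac18Q+\tfrac12\|u\|_c^2+3TZ^2.$$

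Lemma 6 cancels the terms in $Q$ and leaves

$$A\,\mathbb E[F(x^T)-F(u)]\le\Phi_0(0)+2B+\|u\|_c^2+3T\,\mathbb EZ^2.$$

By (13), the bound $T^3b\le n^3$, and the choice of $b$,

$$T\,\mathbb EZ^2\lesssim T^5Nb2^{-b}\sigma^2/\gamma\lesssim A\varepsilon.$$

Divide by $A$, and use (10) and $pT\ge T_0/2$. Passing back to the conditioned process costs a factor of at most two. □

*Proof of Theorem 1.* Here $T=T_0$ and $1/T\lesssim1/R+b/(KR)$.

Apply Lemma 3 with $\eta=\varepsilon A$, $y_i=\|q_i\|/\nu_i$ and $d_i=\nu_iD_i$, sorting the local blocks for part (b). The function $\phi$ satisfies $\phi_{\varepsilon A}(d)=A\phi_\varepsilon(d/A)$, and $\phi_\varepsilon(Cv)\lesssim\phi_\varepsilon(v)$ for any universal $C$. The additional terms $\nu_iD_i$ in $B$ are dominated by the right sides of Lemma 3. With (10), we get

$$B^g/A\lesssim\phi_\varepsilon(V_0),\qquad B^l/A\lesssim S+\phi_\varepsilon\Big(\frac\sigma{N\sqrt n}\Big(\sum_{i=1}^ND_i^2\Big)^{1/2}\Big).$$

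Both arguments of $\phi_\varepsilon$ are at most $V$. Lemmas 4 and 7 complete the proof. □

*Proof of Corollary 1.* Let $\Delta_j=2^{-j}\Delta_0$. Suppose that stage $j$ receives a point $x$ with expected error at most $\Delta_j$, where $\Delta_j>\delta$.

Keep the global block and the $k$ largest local blocks of $x$, and set the others to zero. This takes one round. The resulting point $\tilde x$ is nearest to $x$, in the norm $\|\cdot\|_\beta$, among points with at most $k$ nonzero local blocks. Hence $\|\tilde x-x^*\|_\beta\le2\|x-x^*\|_\beta$. By (5), the quantity $W=\|\tilde x-x^*\|_\beta^2$ satisfies $\mathbb EW\le8\Delta_j$.

Run FEDRESPOOL for $R_j$ rounds, with $\tilde x$ as its origin and $x^*$ as the reference point. At most $\min\{2k,N\}$ local distances are nonzero. By (9) and the definitions,

$$\gamma H\le\kappa W,\qquad S^2+V^2\lesssim\frac{\Gamma W}{KR_j}.$$

Since $\phi_\varepsilon(V)\le V+V^2/\varepsilon$, we have $S+\phi_\varepsilon(V)\lesssim\varepsilon+(S^2+V^2)/\varepsilon$. Theorem 1, applied conditionally on $\tilde x$, therefore bounds the new expected error by

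$$C\Big[\kappa\Delta_j\Big(\frac1{R_j}+\frac b{KR_j}\Big)^2+\varepsilon+\frac{\Gamma\Delta_j}{KR_j\varepsilon}\Big]$$

for a universal $C$. Choose

$$\varepsilon=\frac{\Delta_j}{4C},\qquad R_j=\Big\lceil C_1\Big(\sqrt\kappa\,\Big(1+\frac{\bar b}K\Big)+\frac\Gamma{K\Delta_j}\Big)\Big\rceil.$$

Since $\Gamma\le2\kappa\sigma^2/\gamma$, the value of $b$ in this stage is $O(\bar b+\log C_1)$. For a large enough universal $C_1$, the conditions of Theorem 1 hold and the new expected error is at most $\Delta_j/2$. Summing $R_j+1$ over the $\lceil\log_2(\Delta_0/\delta)\rceil$ stages proves the claim. □

## D Analysis for FEDRESLOCAL

*Proof of Theorem 2.* Now $1/T\lesssim b/(KR)$ and $1/T_0\lesssim1/R+b/(KR)$. As before, $B^g/A\lesssim\phi_\varepsilon(V_0)$. Applying Lemma 3(a) to each local block with $\eta=\varepsilon A/N$, and using (10), gives

$$\frac{B^l}A\lesssim\frac1N\sum_{i=1}^N\phi_\varepsilon\Big(\frac{N\nu_iD_i}A\Big)\lesssim\frac1N\sum_{i=1}^N\phi_\varepsilon(V_i).$$

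Lemmas 4 and 7 give the first claim.

Suppose that $\varepsilon\gtrsim V_0+S$. Then $\phi_\varepsilon(V_0)\lesssim\varepsilon$. Since $\sum_{i\ge1}V_i\le NS$, the $j$-th largest of $V_1,\dots,V_N$ is $O(\varepsilon N/j)$. Its logarithmic factor in $\phi_\varepsilon$ is thus $O(\sqrt{\log(eN/j)})$. Hence $\frac1N\sum_{i\ge1}\phi_\varepsilon(V_i)\lesssim S\lesssim\varepsilon$. □

*Proof of Corollary 2.* Let $x^*$ be a minimizer that certifies membership in $\mathcal C(d)$, and let $a\le d$ be its actual profile. Then $\mathcal M(a)\le\varepsilon$.

Put $\omega_j=(\sigma/\gamma)\sqrt{\log(eN/j)/n}$. Let $k$ be the last index with $a_k>\omega_k$, or $0$ if there is none. Obtain $u$ from $x^*$ by zeroing the local blocks of rank greater than $k$. Zero the global block too if $\gamma a_0^2\le\sigma a_0/\sqrt{Nn}$.

By (4) at $x^*$, we have $F(u)-F^*\le\mathcal M(a)$. The point $u$ also has $V_0\le\mathcal M(a)$.

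For $j\le k$, write $v_j=\min\{a_j^2,a_j\omega_j\}$. Then $a_j\omega_j\le v_j+\omega_j^2$ and $v_j\ge\omega_k^2$. By (8),

$$\sum_{j\le k}\omega_j^2\le2k\omega_k^2\le2\sum_{j\le k}v_j.$$

Therefore $u$ has $S=(\gamma/N)\sum_{j\le k}a_j\omega_j\le3\mathcal M(a)$. Apply Theorem 2 to $u$. □

## E Lower Bounds

All parameters in this section are scalars. We use losses of the form

$$\ell(\theta)=\tfrac\lambda2\theta^2-(\lambda a+\xi)\theta,\qquad \xi\sim\mathcal N(0,\sigma^2),\quad 0<\lambda\le\gamma.\tag{14}$$

The expected loss has minimizer $a$ and excess $\lambda(\theta-a)^2/2$. Observing the entire loss is equivalent to observing one draw from $\mathcal N(\lambda a,\sigma^2)$.

**Lemma 8.** *Consider $M\ge1$ clients with losses (14) and $n$ samples each. Choose uniformly among $M+1$ hypotheses: either all minimizers are $0$, or one specified client has minimizer $d$ and the rest have $0$. If $\lambda d\le\sigma\sqrt{\log(M+1)/n}$, then every method has expected total excess loss at least $\lambda d^2/160$ on these clients.*

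*Proof.* Each hypothesis has Kullback–Leibler divergence at most $n\lambda^2d^2/(2\sigma^2)\le\frac12\log(M+1)$ from the all-zero hypothesis. This also bounds the mutual information between the hypothesis and the data. By Fano's inequality, the error probability $P$ of any test satisfies

$$h(P)+P\log M\ge\tfrac12\log(M+1),$$

where $h$ is the binary entropy in nats. Since $h(1/20)<0.2<0.3\log2$, this forces $P\ge1/20$.

Apply this to the test that reports the set of clients whose output exceeds $d/2$. Whenever it errs, some output is at least $d/2$ from its minimizer, which costs at least $\lambda d^2/8$. □

*Proof of Theorem 3.* (a) Let $J=\max\{1,\lfloor N/4\rfloor\}$, so that $J\ge N/7$. For $j\le J$, let $M_j=\lfloor\sqrt{N/j}\rfloor$.

We have $\sum_jM_j\le N$. For $N\ge4$ the sum is at most $2\sqrt{NJ}$, and for $N<4$ it equals $1$. We also have $\log(M_j+1)\ge\frac14\log(eN/j)$.

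Form disjoint groups of clients of sizes $M_j$. Independently in each group with $d_j>0$, use Lemma 8 with distance $d_j$ and curvature

$$\lambda_j=\min\Big\{\gamma,\ \frac\sigma{d_j}\sqrt{\frac{\log(M_j+1)}n}\Big\}.$$

Give all remaining clients the zero loss. Every resulting instance lies in $\mathcal C(d)$.

Data from other groups are independent of a given group, so they act only as randomization in Lemma 8. The error averaged over the hypotheses is thus at least $\sum_{j\le J}\lambda_jd_j^2/(160N)$. The local summands of $\mathcal M(d)$ are nonincreasing in $j$, and $J\ge N/7$. This error is therefore at least a constant times the local part of $\mathcal M(d)$.

For the global part, give all clients the same loss distribution (14) in the variable $w$. Apply Lemma 8 with $M=1$, with $Nn$ samples, and with $\lambda=\min\{\gamma,\sigma\sqrt{\log2/(Nn)}/d_0\}$. The harder of the two families proves (a).

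(b) Put $\lambda=V\sqrt\Lambda/(2H)\le\gamma$. Give client $i$ the sum of two losses of the form (14), one in $w$ and one in $\theta_i$, with independent noises of variance $\sigma^2/2$.

Under hypothesis $0$ the minimizer is the origin. Under hypothesis $1$ it is $d=(d_0,\dots,d_N)$. With $|x|^2=x_0^2+\frac1N\sum_{i\ge1}x_i^2$, the two excess losses are $\lambda|x|^2/2$ and $\lambda|x-d|^2/2$, and $|d|^2=H$. The laws of the data satisfy

$$\mathrm{KL}(\mathbb P_1\|\mathbb P_0)=\frac{Nn\lambda^2H}{\sigma^2}=\frac\Lambda4.$$

Let $\mathcal A$ be the event that the output has $|x|^2\ge H/4$. By the assumed guarantee and Markov's inequality, $\mathbb P_0(\mathcal A)\le8\varepsilon/(\lambda H)\le4e^{-\Lambda}$. Data processing gives

$$\frac\Lambda4\ge\mathbb P_1(\mathcal A)\,(\Lambda-\log4)-\log2.$$

Since $\Lambda\ge16$, it follows that $\mathbb P_1(\mathcal A)\le1/2$. Outside $\mathcal A$, the excess loss under hypothesis $1$ is at least $\lambda H/8$. Thus $\Delta\ge\lambda H/16=V\sqrt\Lambda/32$.

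(c) Repeat the construction of (a) with the first $\min\{k,J\}\ge k/7$ groups. Use curvature $\beta_\theta$ and distances $\sigma\sqrt{\log(M_j+1)/n}/\beta_\theta$. Give every unused parameter a noiseless quadratic centered at zero, with curvature $\beta_w$ or $\beta_\theta$, so that (5) holds. Lemma 8 gives

$$\Delta\gtrsim\frac{\sigma^2k\log(eN/k)}{\beta_\theta Nn}.$$

The global construction, completed in the same way, with curvature $\beta_w$ and distance $\sigma\sqrt{\log2/(Nn)}/\beta_w$, gives $\Delta\gtrsim\sigma^2/(\beta_wNn)$. The larger of the two bounds is at least a constant times $\Gamma/n$. □
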